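\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\operatorname{Err}}

\begin{document}
\title{Distributed Optimization with Arbitrary Hamiltonians:\\ Convergence Rates Independent of the Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a port-Hamiltonian design for consensus optimization, the Hamiltonian acts as a mirror map and sets the geometry of the algorithm. A single agent can use any such geometry at the same convergence rate. Known guarantees over networks require a quadratic Hamiltonian or additional regularity. We show that no such regularity is needed. We study one fully distributed recursion for an arbitrary Legendre Hamiltonian on time-varying directed networks. When the Hamiltonian is the conjugate of a regularizer shared by the costs, the recursion converges linearly with one communication round per step. In its locally implicit form, each agent may choose any step sizes bounded away from zero, without knowing the network or the smoothness of the costs. When the costs are only relatively smooth, the same recursion attains the centralized orders of convergence for nonconvex, convex and relatively strongly convex programs. In that case it uses a number of rounds per gradient that depends on the network alone. No rate depends on the Hamiltonian or on the dimension, except through the relative curvature of the costs and the initial energy.
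\end{abstract}

\section{Introduction}

Aldana-L\'opez, Macchelli, Notarstefano, Arag\"u\'es and Sag\"u\'es \cite{aldana} proposed to design distributed optimization algorithms as Port-Hamiltonian Systems (PHS), so that stability follows from an energy balance and not from tuning. Their discrete gradient scheme accepts general strongly convex Hamiltonians and every step size, but each step couples the whole network in one implicit equation. Their Mixed Implicit Discretization is fully distributed. However, it uses the quadratic Hamiltonian, is certified for all step sizes on particular graphs such as cycles and complete graphs, and comes without a rate. This raises the question of whether a fully distributed algorithm can keep the freedom to choose the Hamiltonian.

That freedom matters because the Hamiltonian is a mirror map. Let $H$ be the conjugate of a kernel $h$. If a cost $f$ is smooth relative to $h$, meaning that $Lh\pm f$ are convex, then mirror descent has the usual rates of gradient descent, whatever the Legendre kernel is \cite{bbt,lfn,bstv}. This covers Poisson likelihoods, entropies and polynomial losses, whose gradients are not Lipschitz. We first review the distributed literature for quadratic kernels, and then for general ones.

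For quadratic kernels, exact convergence with network-independent steps is available on undirected graphs \cite{nids}, and backtracking removes the need to know the cost constants \cite{chen}. Push-sum \cite{kempe} extends gradient tracking to time-varying digraphs for small steps \cite{diging}. The closest precedent for our first result is the dual ascent method of Pang \cite{pang1,pang2}. It treats a known quadratic regularizer as push-sum mass and converges linearly on unreliable digraphs. The fact that averaging improves a dual objective is also used in \cite{cola}.

For general kernels, incremental and asynchronous methods work when a central node holds the exact sum of the local models \cite{latafat,chraibi}. They build on the surrogate viewpoint of \cite{mairal}, which we use as well. Without a central node, averaging in mirror coordinates appears in \cite{yu} and integral feedback in \cite{sun}. Qiu, Zeng, Mei and Zhang \cite{qiu} observe that the customary hypotheses for distributed mirror descent exclude most non-quadratic kernels, and replace them with a broader regularity condition on the kernel. The analysis in \cite{xu} involves localized constants of the model. The underlying difficulty is that agents evaluate gradients at different points, and Bregman divergences satisfy no triangle inequality with which to compare them.

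We make two contributions, both free of any regularity condition on the Hamiltonian beyond the Legendre property.
\begin{enumerate}
\item If the costs share the regularizer $h$, we prove linear convergence on time-varying digraphs for arbitrary, uncoordinated implicit steps (Theorem \ref{th:lower}). On balanced networks, a tuned step gives $O(\kappa T\log(1/\varepsilon))$ rounds, where $\kappa$ is the relative condition number and $T$ the mixing time. A schedule that knows neither number loses a factor $O(\log^2 (2T))$.
\item If the costs are only relatively smooth, one gradient every $5T$ rounds recovers the centralized guarantees up to absolute constants and an initialization term, in the nonconvex, convex and strongly convex cases (Theorem \ref{th:upper}).
\end{enumerate}
To our knowledge, these are the first such guarantees for algorithms based on neighbor averaging that hold uniformly over all Legendre kernels. The proofs never measure disagreement in a norm. They treat the shifted storage of each agent as a function of the reference point, and transport pointwise inequalities between these functions through the network.

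Section \ref{sec:problem} states the problem and Section \ref{sec:system} introduces the algorithm. Section \ref{sec:results} gives the results, Section \ref{sec:examples} two examples and Section \ref{sec:conclusions} the conclusions. The proofs are in the appendices.

\textbf{Notation:} For differentiable $g$, let $D_g(u,q)=g(u)-g(q)-\nabla g(q)^\top(u-q)$. The convex conjugate of $g$ is $g^*$. A function is coercive if its sublevel sets are bounded. We write $x$ and $x^+$ for $x[k]$ and $x[k+1]$, and $\mathbf 1$ for the vector of ones. Inequalities between vectors or functions hold entrywise and pointwise.

\section{Problem statement and preliminaries}
\label{sec:problem}

\subsection{Problem statement}

Let $C\subseteq\R^m$ be open, convex and nonempty. Agent $i\in\{1,\dots,N\}$ has a private differentiable cost $f_i:C\to\R$. The agents seek
\[
F^*=\inf_{q\in C}F(q),\qquad F=\frac1N\sum_{i=1}^N f_i,
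\]
and we assume $F^*>-\infty$.

In round $k$, agent $i$ sends a fraction $W_{ji}[k]\ge0$ of its message to agent $j$. Each matrix $W[k]$ is column stochastic with positive diagonal. Define
\[
\Phi(l,k)=W[l-1]\cdots W[k],\qquad w[k]=\Phi(k,0)\mathbf 1,\qquad \omega=\inf_{i,k}w_i[k],
\]
with $\Phi(k,k)=I$. Then $w_i[k]>0$, $\sum_iw_i[k]=N$ and $\omega\le1$. The following assumption holds throughout.

\begin{assumption}[Mixing]\label{as:mixing}
We have $\omega>0$, and there is an integer $T\ge1$ such that
\[
\left|\frac{N\,\Phi_{ji}(k+T,k)}{w_j[k+T]}-1\right|\le\frac12\qquad\text{for all }i,j,k.
\]
\end{assumption}

This holds whenever the positive weights are bounded away from zero and the union of the graphs over every window of some fixed length is strongly connected (Appendix \ref{ap:aux}). If the matrices are doubly stochastic and $\|W[k]-\mathbf 1\mathbf 1^\top/N\|\le1-\gamma$, one can take $\omega=1$ and $T=\lceil\gamma^{-1}\ln(2N)\rceil$.

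\subsection{Hamiltonians and kernels}

A closed proper convex function is \emph{Legendre} if it is differentiable and strictly convex on the nonempty interior of its domain, and the norm of its gradient tends to infinity at the boundary of that interior. The agents share a Legendre kernel $h$ with $\operatorname{int}\operatorname{dom}h=C$. The Hamiltonian is $H=h^*$, and $C^*=\operatorname{int}\operatorname{dom}H$. We use two standard facts \cite[Theorem 26.5 and Corollary 14.2.2]{rock}:
\begin{itemize}
\item $H$ is Legendre, and $\nabla H:C^*\to C$ is the inverse of $\nabla h$.
\item $x\in C^*$ if and only if $u\mapsto h(u)-x^\top u$ is coercive.
\end{itemize}
In particular, $D_h(\cdot,q)$ is coercive for $q\in C$. Every differentiable, strictly convex $H:\R^m\to\R$ is admissible.

\section{PHS-based optimization with a general Hamiltonian}
\label{sec:system}

\subsection{System proposal}

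Write $\varphi_i=f_i-h$. Agent $i$ stores the weight $w_i$ and two vectors $x_i,p_i\in\R^m$. Its estimate of the solution is
\[
q_i=\nabla H(x_i/w_i).
\]
To motivate the design, suppose that $\varphi_i$ is convex and $\varphi_i^*$ is differentiable. Give the agent the storage function
\[
w_iH(x_i/w_i)+\varphi_i^*(p_i),
\]
and connect its two storage elements by
\begin{equation}\label{eq:flow}
\dot p_i=-\dot x_i=\nabla\varphi_i(q_i)-p_i .
\end{equation}
The storage changes at the rate $(\nabla\varphi_i^*(p_i)-q_i)^\top(\nabla\varphi_i(q_i)-p_i)$, which is nonpositive by monotonicity of $\nabla\varphi_i$.

In \cite{aldana}, neighbors are coupled through differences of the efforts $\nabla H$. Here they exchange fractions of the states $(x_i,w_i)$. The function $wH(x/w)$ is convex and positively homogeneous, so an explicit exchange of any size dissipates energy, for every $H$.

\subsection{Fully distributed discretization}

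With gains $\alpha_i[k]\in[0,1]$, one round is
\begin{subequations}\label{eq:alg}
\begin{align}
p_i^+&=p_i+\alpha_i\big(\nabla\varphi_i(y_i)-p_i\big),\\
\hat x_i&=x_i-(p_i^+-p_i),\\
(x_j^+,w_j^+)&=\sum_iW_{ji}\,(\hat x_i,w_i).
\end{align}
\end{subequations}
The local step can be taken in two ways.
\begin{itemize}
\item The \emph{explicit} step uses $y_i=q_i$. It is the forward Euler step for \eqref{eq:flow} with step size $\tau_i=\alpha_i$.
\item The \emph{implicit} step uses $y_i=\nabla H(\hat x_i/w_i)$. It is the backward Euler step with step size $\tau_i\in[0,\infty]$ and $\alpha_i=\tau_i/(1+\tau_i)$. Its equation involves agent $i$ only.
\end{itemize}
When $\alpha_i=0$, the agent only communicates. The sum $\sum_i(x_i+p_i)$ is conserved, and we initialize it at zero.

\begin{remark}
For doubly stochastic weights and explicit steps, set $s=x+p$. Then \eqref{eq:alg} reads $\hat x_i=x_i-\alpha_i(\nabla f_i(q_i)-s_i)$, $x^+=W\hat x$, $s^+=s-(I-W)\hat x$. For quadratic $H$ this is a proportional-integral recursion of the type studied in \cite{nids,ed}. For quadratic $H$ and implicit steps with $\alpha_i=1$, \eqref{eq:alg} is essentially the method of \cite{pang1}.
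\end{remark}

\section{Convergence for every Hamiltonian}
\label{sec:results}

\subsection{Regularized costs: every step size on every network}

\begin{assumption}\label{as:lower}
For some $\kappa\ge1$, all the functions $f_i-h$ and $\kappa h-f_i$ are convex on $C$. The initial state satisfies $\sum_i(x_i[0]+p_i[0])=0$, $x_i[0]\in C^*$ and $\varphi_i^*(p_i[0])<\infty$.
\end{assumption}

The initialization needs no communication. If $H$ is finite everywhere, take $p_i[0]=-x_i[0]=\nabla\varphi_i(u_i)$ for any $u_i\in C$. If $h$ is coercive and $\varphi_i$ is bounded below, take $p_i[0]=x_i[0]=0$. Define
\[
\Err[k]=\frac1N\sum_jw_j[k]\big(F(q_j[k])-F^*\big),
\]
and
\[
\beta_i[k]=
\begin{cases}
1-\alpha_i[k](\kappa-1)/w_i[k]&\text{for an explicit step},\\
\big(1+\alpha_i[k](\kappa-1)/w_i[k]\big)^{-1}&\text{for an implicit step}.
\end{cases}
\]

\begin{theorem}\label{th:lower}
Let Assumption \ref{as:lower} hold and let all $\beta_i[k]>0$, which is automatic for implicit steps. Then \eqref{eq:alg} is well defined. There is a nonincreasing sequence $V[k]\ge0$ with
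\[
V[0]=F^*+\frac1N\sum_i\big(H(x_i[0])+\varphi_i^*(p_i[0])\big)
\]
such that, whenever $l\ge k+T$,
\begin{equation}\label{eq:contraction}
V[l]+\rho\,\Err[l]\le(1-\rho)V[k],
\end{equation}
where
\begin{equation}\label{eq:rho}
\rho=\frac12\Big(\prod_{s=k}^{l-1}\min_i\beta_i[s]\Big)\,
\min_i\Big(1-\prod_{s=k}^{l-T}(1-\alpha_i[s])\Big).
\end{equation}
If $F$ has a minimizer $q^*\in C$, then also $\frac1N\sum_iw_i[k]D_h(q^*,q_i[k])\le V[k]$.
\end{theorem}

The Hamiltonian does not appear in \eqref{eq:rho}. The proof is in Appendix \ref{ap:lower}. Four choices of steps are of particular interest.

\begin{corollary}\label{cor:steps}
Let Assumption \ref{as:lower} hold. In cases (a)--(c) below,
\[
\Err[k]\le\rho_0^{-1}(1-\rho_0)^{\lfloor k/S\rfloor}V[0]\qquad\text{for all }k\ge S.
\]
\begin{enumerate}
\item[(a)] Implicit steps with arbitrary $\tau_i[k]\in[\tau_0,\infty]$, $\tau_0>0$. Here $S=T$ and $\rho_0=\frac{\tau_0}{2(1+\tau_0)}(\omega/\kappa)^T$.
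\item[(b)] Explicit steps with the local gain $\alpha_i=\min\{1,w_i/\kappa\}$. Here $S=T$ and $\rho_0=\omega/(2\kappa^{T+1})$.
\item[(c)] Steps of either kind with $\alpha_i=\omega/(4\kappa T)$. Here $S=2T$ and $\rho_0=\omega/(32\kappa)$.
\item[(d)] There is one fixed schedule of implicit steps and output times, independent of the costs, the Hamiltonian and the network, with the following property. For $0<\varepsilon\le V[0]$, the latest output has $\Err\le\varepsilon$ after
\[
O\!\left(\frac{\kappa T}{\omega}\,\log^2(2T)\,\log\frac{2\kappa V[0]}{\omega\varepsilon}\right)
\]
rounds, with an absolute implied constant.
\end{enumerate}
\end{corollary}

In (a) and (d), the only prior information is a kernel $h$ for which every $f_i-h$ is convex, such as a known regularizer. For quadratic kernels this amounts to a lower bound on the strong convexity constant. The requirement is sharp for \eqref{eq:alg}.

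\begin{proposition}\label{prop:sharp}
Let $m=1$, $h(q)=q^2/2$ and $f_i(q)=\mu q^2/2$ with $0<\mu<1$. For every constant gain $\alpha\in(0,1]$ and either kind of step, there is a doubly stochastic directed cycle on which \eqref{eq:alg} is exponentially unstable within the subspace $\sum_i(x_i+p_i)=0$.
\end{proposition}

\subsection{Relatively smooth costs, convex or not}

We now drop the regularizer and scale the kernel so that it dominates the costs. If the costs are $L$-smooth relative to $h_0$, any $h=ch_0$ with $c\ge2L$ satisfies the first condition below.

\begin{assumption}\label{as:upper}
All the functions $h/2\pm f_i$ are convex on $C$. The agents start from $x_i[0]=-p_i[0]=\nabla h(q_0)$ for a common $q_0\in C$, and
\[
c_i:=\sup_{u\in C}\{f_i(u)-D_h(u,q_0)\}<\infty .
\]
\end{assumption}

The number $c_i$ is finite if $\nabla h(q_0)+2\nabla f_i(q_0)\in\operatorname{dom}H$. This is automatic when $H$ is finite everywhere, and holds for every kernel after multiplication by a large enough constant. The algorithm does not use $c_i$. Set
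\[
\Delta=\frac1N\sum_ic_i-F^*,\qquad
\mathcal S(q)=\sup_{u\in C}\{F(u)-F(q)-D_h(u,q)\}.
\]
The expression in braces is concave in $u$, vanishes at $u=q$, and has gradient $\nabla F(q)$ there. Hence $\mathcal S(q)\ge0$, with equality exactly at stationary points. For $h=L\|\cdot\|^2$ one has $\mathcal S(q)\ge\|\nabla F(q)\|^2/(6L)$ and $c_i\le f_i(q_0)+\|\nabla f_i(q_0)\|^2/(2L)$.

\begin{theorem}\label{th:upper}
Let Assumption \ref{as:upper} hold. Use explicit steps, with $\alpha_i[k]=1/2$ when $5T$ divides $k$ and $\alpha_i[k]=0$ otherwise. Then the estimates $q_j^t=q_j[5Tt]$, which are the only ones the algorithm evaluates, are well defined, and the following hold.
\begin{enumerate}
\item[(i)] Without any convexity of the costs,
\begin{equation}\label{eq:nonconvex}
\sum_{t=0}^\infty\Big(\max_j\mathcal S(q_j^t)+\max_{i,j}D_h(q_i^t,q_j^t)\Big)\le5\Delta .
\end{equation}
Every limit point in $C$ of the estimates of any agent is stationary.
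\item[(ii)] If all $f_i-\sigma h$ are convex for some $\sigma\ge0$, then for every $u\in C$ and $t\ge1$,
\[
\max_jF(q_j^t)-F^*\le2\big(F(u)-F^*\big)+4\big(\Delta+D_h(u,q_0)\big)\min\Big\{\frac1t,\Big(1-\frac\sigma3\Big)^t\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{ap:upper}. Taking $u$ to be a minimizer, or letting it approach one on the boundary, gives last-iterate rates for every agent. The value of $\sigma$ need not be known. Over general kernels, the order $1/t$ in the number of gradients cannot be improved by Bregman first-order methods, even for one agent \cite{dragomir}.

The waiting time $5T$ depends neither on the accuracy nor on $H$, although the disagreement left after $5T$ rounds can change the local geometry by an arbitrary factor. If $T$ is unknown, convergence is still guaranteed.

\begin{corollary}\label{cor:unknown}
Let Assumption \ref{as:upper} hold and let $H$ be finite everywhere. Take the explicit steps with gain $1/2$ at times $0=k_0<k_1<\cdots$, where $k_{t+1}-k_t\to\infty$ arbitrarily slowly. Then the series in \eqref{eq:nonconvex} converges for $q_j^t=q_j[k_t]$.
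\end{corollary}

\section{Examples}
\label{sec:examples}

\begin{example}[A degenerating geometry]
Let $\psi_l(q)=\sqrt{\delta^2+(v_l^\top q-z_l)^2}$ be finitely many smoothed absolute residuals. Let
\[
h=\sum_l\psi_l+\delta\|q\|^2,\qquad f_i=\sum_l\nu_{il}\psi_l+\delta\|q\|^2,
\]
with private weights $\nu_{il}\in[1,\kappa]$. Assumption \ref{as:lower} holds with $x_i[0]=p_i[0]=0$, and $V[0]\le F^*$. As $\delta\to0$, the kernel becomes nonsmooth and its Euclidean condition number diverges. The bounds of Corollary \ref{cor:steps} are uniform in $\delta\in(0,1]$. Only the local work depends on $\delta$.
\end{example}

\begin{example}[Poisson and quartic losses]
Poisson negative log-likelihoods with nonnegative design matrices are smooth relative to $-\sum_l\log q_l$ on the positive orthant \cite{bbt}. Here $H$ is finite only on the negative orthant. Theorem \ref{th:upper} gives the rate $O(1/t)$ when a positive minimizer exists, and the estimates remain positive without clipping or projection. The nonconvex quartic losses of phase retrieval are smooth relative to $\|q\|^4/4+\|q\|^2/2$ \cite{bstv}, so part (i) and Corollary \ref{cor:unknown} apply to them.
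\end{example}

\section{Conclusions}
\label{sec:conclusions}

A fully distributed algorithm can use any Legendre Hamiltonian, with rates determined by the relative curvature of the costs and the mixing of the network. With a shared regularizer, it converges linearly for all implicit step sizes bounded away from zero. Under relative smoothness alone, it recovers the centralized orders of convergence. Two questions are left open. The bounds in Corollary \ref{cor:steps}(a) and (b) deteriorate exponentially with $T$, unlike those in (c) and (d), and we do not know whether this is necessary. We also do not prove a communication lower bound matching the product $\kappa T$.

\appendix

\section{Mixing}
\label{ap:aux}

\begin{lemma}\label{le:mix}
If $n\ge1$ and $l-k\ge nT$, then $|N\Phi_{ji}(l,k)/w_j[l]-1|\le2^{-n}$.
\end{lemma}
\begin{proof}
Let $E(l,k)=\Phi(l,k)-w[l]\mathbf 1^\top/N$. Column stochasticity and $\mathbf 1^\top w=N$ give, for $k\le s\le l$,
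\[
E(l,k)=E(l,s)E(s,k)=\Phi(l,s)E(s,k).
\]
The first identity, Assumption \ref{as:mixing} and induction give $|E_{ji}(k+nT,k)|\le2^{-n}w_j[k+nT]/N$. The second identity extends the bound to later times, because $\Phi(l,s)w[s]=w[l]$.
\end{proof}

We also verify the sufficient condition stated after Assumption \ref{as:mixing}. Suppose the positive weights are at least $c>0$, and the union of the graphs over any $B$ consecutive rounds is strongly connected. Then every entry of $\Phi(k+NB,k)$ is at least $c^{NB}$, and $\omega\ge c^{NB}$. By Doeblin's argument, the columns of $\Phi(l,k)$ approach one another geometrically in $l-k$, uniformly in $k$. Since $w[l]/N=\Phi(l,k)w[k]/N$ is a convex combination of these columns, a finite $T$ exists.

\section{Proof of Theorem \ref{th:lower}}
\label{ap:lower}

We associate with agent $i$ two nonnegative convex functions of a reference point $u\in C$. The first is
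\[
a_i[k](u)=w_i[k]D_h(u,q_i[k])=w_ih(u)-x_i^\top u+w_iH(x_i/w_i).
\]
The second is defined by
\begin{equation}\label{eq:b}
\begin{aligned}
b_i[0](u)&=\varphi_i(u)-p_i[0]^\top u+\varphi_i^*(p_i[0]),\\
b_i^+&=(1-\alpha_i)b_i+\alpha_iD_{\varphi_i}(\cdot,y_i).
\end{aligned}
\end{equation}
By induction, $b_i[k](u)$ equals $\varphi_i(u)-p_i[k]^\top u$ plus a constant. Since $\sum_iw_i=N$ and $\sum_i(x_i+p_i)=0$, there is a number $V[k]$ such that
\begin{equation}\label{eq:total}
\frac1N\sum_i\big(a_i[k](u)+b_i[k](u)\big)=F(u)-F^*+V[k]\qquad\text{for all }u\in C.
\end{equation}
The value $V[0]$ is as stated. Taking the infimum over $u$ shows $V[k]\ge0$, and taking $u=q^*$ proves the last claim of the theorem.

\begin{lemma}\label{le:step}
Suppose $x_i/w_i\in C^*$ for all $i$. Then the round \eqref{eq:alg} is well defined and preserves this property. There are numbers $g_j\ge0$, independent of $u$, such that $\sum_jg_j=N(V-V^+)$ and
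\begin{equation}\label{eq:transport}
a_j^++g_j\ge\sum_iW_{ji}\,\beta_i\,(a_i+\alpha_ib_i)\qquad\text{on }C.
\end{equation}
\end{lemma}
\begin{proof}
The implicit equation is $w_i\nabla h(y_i)=x_i-\alpha_i(\nabla\varphi_i(y_i)-p_i)$, that is, $\nabla(a_i+\alpha_ib_i)(y_i)=0$. The closed extension of $a_i+\alpha_ib_i$ is coercive, so it has a minimizer. The subdifferential of $h$ is empty outside $C$, so the subdifferential sum rule places the minimizer in $C$ \cite[Theorems 23.8 and 26.1]{rock}. It is unique by strict convexity.

For either kind of step, define
\begin{equation}\label{eq:ahat}
\hat a_i=a_i+b_i-b_i^+=a_i+\alpha_ib_i-\alpha_iD_{\varphi_i}(\cdot,y_i).
\end{equation}
The first expression shows that $\hat a_i(u)$ equals $w_ih(u)-\hat x_i^\top u$ plus a constant. We claim that
\begin{equation}\label{eq:local}
\hat a_i\ge\beta_i(a_i+\alpha_ib_i).
\end{equation}
Assumption \ref{as:lower} gives $0\le D_{\varphi_i}\le(\kappa-1)D_h$.

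For an explicit step, $D_{\varphi_i}(\cdot,y_i)\le(\kappa-1)a_i/w_i$. Thus $\hat a_i\ge\beta_ia_i+\alpha_ib_i$, which implies \eqref{eq:local}.

For an implicit step, $\hat a_i=\hat a_i(y_i)+w_iD_h(\cdot,y_i)$, and $\hat a_i(y_i)\ge0$ by \eqref{eq:ahat}. Hence $D_{\varphi_i}(\cdot,y_i)\le(\kappa-1)\hat a_i/w_i$. Substituting in \eqref{eq:ahat} and rearranging gives \eqref{eq:local}.

By \eqref{eq:local}, $\hat a_i$ is coercive, so $\hat x_i/w_i\in C^*$. Each $x_j^+/w_j^+$ is a convex combination of these points and also lies in $C^*$. The function $\sum_iW_{ji}\hat a_i$ equals $w_j^+h(u)-(x_j^+)^\top u$ plus a constant. Therefore
\[
\sum_iW_{ji}\hat a_i=a_j^++g_j,\qquad g_j=\sum_iW_{ji}\hat a_i(q_j^+)\ge0 .
\]
Together with \eqref{eq:local}, this proves \eqref{eq:transport}. Summing over $j$ and using \eqref{eq:total} and \eqref{eq:ahat} gives $\sum_jg_j=N(V-V^+)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
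By Lemma \ref{le:step}, the algorithm is well defined and $V$ is nonincreasing. Fix $l\ge k+T$ and set
\[
B=\prod_{s=k}^{l-1}\min_i\beta_i[s],\qquad
A=\min_i\Big(1-\prod_{s=k}^{l-T}(1-\alpha_i[s])\Big),
\]
so that $\rho=AB/2$. Iterate \eqref{eq:transport} from time $k$ to time $l$. All terms are nonnegative and $0<\beta_i\le1$, so
\begin{multline}\label{eq:unroll}
a_j[l]+\sum_{s=k}^{l-1}\sum_i\Phi_{ji}(l,s+1)g_i[s]\\
\ge B\sum_i\Big(\Phi_{ji}(l,k)a_i[k]+\sum_{s=k}^{l-T}\Phi_{ji}(l,s)\alpha_i[s]b_i[s]\Big).
\end{multline}
By Lemma \ref{le:mix}, every entry of $\Phi$ on the right is at least $w_j[l]/(2N)$. By \eqref{eq:b}, $b_i[s]\ge b_i[k]\prod_{r=k}^{s-1}(1-\alpha_i[r])$, and telescoping gives
\[
\sum_{s=k}^{l-T}\alpha_i[s]b_i[s]\ge A\,b_i[k].
\]
Since $A\le1$, \eqref{eq:total} shows that the right side of \eqref{eq:unroll} at $u$ is at least
\[
\rho\,w_j[l]\big(F(u)-F^*+V[k]\big).
\]

Now choose a different reference point for each agent, namely $u=q_j[l]$. Then $a_j[l](u)=0$, while the numbers $g_i[s]$ do not depend on $u$. Summing over $j$ and using column stochasticity,
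\[
N\big(V[k]-V[l]\big)=\sum_{s=k}^{l-1}\sum_ig_i[s]\ge\rho N\big(\Err[l]+V[k]\big).
\]
This is \eqref{eq:contraction}.
\end{proof}

\section{Proof of Theorem \ref{th:upper}}
\label{ap:upper}

A superscript $t$ refers to time $5Tt$, and $\Phi^{ts}=\Phi(5Tt,5Ts)$. Define the nonnegative functions
\[
r_i^0=c_i+D_h(\cdot,q_0)-f_i,\qquad
d_i^t=D_{h-f_i}(\cdot,q_i^t),\qquad
r_i^{t+1}=\tfrac12(r_i^t+d_i^t),
\]
and let $R^t=\frac1N\sum_ir_i^t$. By Assumption \ref{as:upper},
\begin{equation}\label{eq:d}
\tfrac12D_h(\cdot,q_i^t)\le d_i^t\le\tfrac32D_h(\cdot,q_i^t).
\end{equation}
The model of agent $j$ is the function
\begin{equation}\label{eq:model}
M_j^t=F+R^0+\sum_{s=0}^{t-1}\sum_i\frac{\Phi^{ts}_{ji}}{w_j^t}\,(r_i^{s+1}-r_i^s).
\end{equation}
The next lemma shows that, although averaging is inexact, every agent minimizes a true upper bound on the global cost.

\begin{lemma}\label{le:model}
The estimates $q_j^t$ are well defined and, with $\eta=1/30$,
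\begin{align}
M_j^t&=M_j^t(q_j^t)+D_h(\cdot,q_j^t),\label{eq:min}\\
|M_j^t-F-R^t|&\le\eta R^t,\label{eq:sandwich}\\
\frac1N\sum_jw_j^tM_j^t&=F+R^t.\label{eq:mean}
\end{align}
\end{lemma}
\begin{proof}
For $t=0$ the claims follow from $M_j^0=F+R^0=\frac1N\sum_ic_i+D_h(\cdot,q_0)$. Let $t\ge1$, and suppose all earlier estimates are defined.

Identity \eqref{eq:mean} follows from column stochasticity. For $s<t$, nonnegativity gives
\[
|r_i^{s+1}-r_i^s|=\tfrac12|d_i^s-r_i^s|\le r_i^{s+1}\le2^{t-s-1}r_i^t .
\]
By Lemma \ref{le:mix}, $|\Phi^{ts}_{ji}/w_j^t-1/N|\le32^{-(t-s)}/N$. Hence
\begin{equation}\label{eq:series}
|M_j^t-F-R^t|\le\sum_{s<t}32^{-(t-s)}\,2^{t-s-1}R^t\le\tfrac1{30}R^t .
\end{equation}

For $s\le t$, the function $r_i^s+\varphi_i$ is affine with slope $p_i^s$. Moreover, \eqref{eq:alg} gives
\[
x_j^t=w_j^t\nabla h(q_0)-\sum_{s<t}\sum_i\Phi_{ji}^{ts}(p_i^{s+1}-p_i^s).
\]
Thus $M_j^t-h$ is affine with slope $-x_j^t/w_j^t$. By \eqref{eq:d} and \eqref{eq:sandwich},
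\[
M_j^t\ge F^*+\frac{1-\eta}{4N}\sum_iD_h(\cdot,q_i^{t-1}),
\]
so $M_j^t$ is coercive. Therefore $x_j^t/w_j^t\in C^*$, and \eqref{eq:min} follows.
\end{proof}

Let $U^t=\inf_C(F+R^t)$ and $\delta^t=\max_jR^t(q_j^t)$. Then $U^t\ge F^*$ and $U^0=F^*+\Delta$.

\begin{lemma}\label{le:descent}
If \eqref{eq:min}--\eqref{eq:mean} hold at time $t$ with $\eta\le1/24$, then
\[
\max_{i,j}D_h(q_i^t,q_j^t)\le4\eta\delta^t,\qquad
U^{t+1}+\tfrac14\delta^t\le\min_jM_j^t(q_j^t)\le U^t .
\]
\end{lemma}
\begin{proof}
We omit the superscript $t$. By \eqref{eq:sandwich}, $|M_i-M_j|\le2\eta R$. Hence, by \eqref{eq:min},
\[
D_h(q_i,q_j)+D_h(q_j,q_i)=(M_j-M_i)(q_i)+(M_i-M_j)(q_j)\le4\eta\delta .
\]
Choose $\ell$ with $R(q_\ell)=\delta$. Evaluating $F+R^{t+1}$ at $q_\ell$ and using \eqref{eq:d} gives
\[
U^{t+1}\le F(q_\ell)+(\tfrac12+3\eta)\delta .
\]
On the other hand, for every $j$,
\[
M_j(q_j)\ge M_\ell(q_j)-2\eta\delta\ge M_\ell(q_\ell)-2\eta\delta\ge F(q_\ell)+(1-3\eta)\delta .
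\]
The two bounds differ by $(\frac12-6\eta)\delta\ge\delta/4$. Finally, \eqref{eq:mean} gives $U^t\ge\min_jM_j(q_j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}(i)]
Lemma \ref{le:descent} gives $\sum_t\delta^t\le4\Delta$. By \eqref{eq:min} and \eqref{eq:sandwich}, for every $u\in C$,
\[
F(u)\le M_j^t(u)\le F(q_j^t)+(1+\eta)\delta^t+D_h(u,q_j^t).
\]
Thus $\mathcal S(q_j^t)\le(1+\eta)\delta^t$, and the series in \eqref{eq:nonconvex} is at most $4(1+5\eta)\Delta\le5\Delta$. The function $\mathcal S$ is a supremum of continuous functions on $C$, so it is lower semicontinuous. It therefore vanishes at limit points in $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}(ii)]
Fix $u\in C$. Note that $\sigma\le1/2$, since $h/2-f_i$ is convex and $h$ is strictly convex. Put
\[
z_i^{-1}=r_i^0(u),\qquad z_i^s=d_i^s(u)\quad(s\ge0),\qquad Y_j^t=M_j^t(u)-F(u).
\]

\emph{Step 1: $Y_j^t$ is an average of past values.} Fix $j$ and $t$. By \eqref{eq:model},
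\[
Y_j^t=\sum_{s=-1}^{t-1}\sum_i\lambda_i^sz_i^s,
\]
where the coefficients depend only on $j$, $t$ and the network. They sum to one, because equal inputs $z_i^s$ make all the differences in \eqref{eq:model} vanish. The estimate \eqref{eq:series} used only nonnegativity of the inputs. Applying it to one nonzero input at a time gives
\[
(1-\eta)\frac{\pi_s}N\le\lambda_i^s\le(1+\eta)\frac{\pi_s}N,\qquad
\pi_{-1}=2^{-t},\quad\pi_s=2^{-(t-s)}\ (s\ge0).
\]
This has two consequences. First, replacing every $z_i^{-1}$ by $Z=\frac{1+\eta}{1-\eta}R^0(u)$ can only increase the average. Second, for nonnegative nondecreasing $\psi$,
\begin{equation}\label{eq:age}
\sum_{s,i}\lambda_i^s\,\psi(t-s)\le(1+\eta)\sum_{r\ge1}2^{-r}\psi(r).
\end{equation}

\emph{Step 2: a recursion.} Fix $n\ge1$, let $G=U^n-F(u)$, and suppose $G>0$. For $t<n$, Lemma \ref{le:descent} gives $M_j^t(q_j^t)\ge U^{t+1}\ge U^n$. By \eqref{eq:min} and convexity of $f_j-\sigma h$,
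\begin{equation}\label{eq:rec}
0\le z_j^t\le(1-\sigma)D_h(u,q_j^t)\le(1-\sigma)(Y_j^t-G),\qquad 0\le t<n.
\end{equation}

\emph{Step 3: the sublinear bound.} We show by induction that $z_j^t\le Z-G(t+1)/3$ for $0\le t<n$. If this holds at earlier times, then Step 1 with $\psi(r)=r$ gives
\[
Y_j^t\le Z-\frac{G(t+1)}3+\frac{2(1+\eta)}3G\le Z-\frac{G(t+1)}3+G,
\]
and \eqref{eq:rec} completes the induction. Taking $t=n-1$ yields $G\le3Z/n$.

\emph{Step 4: the linear bound.} Let $\vartheta=1-\sigma/3$ and $t\le n$. Suppose $z_i^s\le Z\vartheta^{s+1}$ for $0\le s<t$. Step 1 with $\psi(r)=\vartheta^{-r}-1$ gives
\[
Y_j^t\le Z\vartheta^{t+1}\Big(1+(1+\eta)\frac{2\sigma/3}{1-2\sigma/3}\Big)\le\frac{Z\vartheta^{t+1}}{1-\sigma}.
\]
If $t<n$, then \eqref{eq:rec} gives $z_j^t\le Z\vartheta^{t+1}$. Hence the displayed bound holds for $t=n$, and \eqref{eq:mean} yields $G\le R^n(u)\le\max_jY_j^n\le2Z\vartheta^n$.

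\emph{Step 5: conclusion.} We have shown $G\le3Z\min\{1/n,\vartheta^n\}$, which is also true when $G\le0$. By \eqref{eq:sandwich},
\[
F(q_j^n)-F^*\le\inf_C(M_j^n-F^*)\le(1+\eta)(U^n-F^*)=(1+\eta)\big(F(u)-F^*+G\big).
\]
The claim follows from $R^0(u)\le\Delta+D_h(u,q_0)$ and $3(1+\eta)^2/(1-\eta)<4$.
\end{proof}

\section{Proofs of the corollaries and of Proposition \ref{prop:sharp}}

\subsection{Proof of Corollary \ref{cor:steps}}

Inequality \eqref{eq:contraction} remains true when $\rho$ is decreased. For (a)--(c) it therefore suffices to show $\rho\ge\rho_0$ on every window of length $S$, and to apply \eqref{eq:contraction} to consecutive windows ending at $k$.

In (a), $\beta_i\ge\omega/\kappa$ and $\alpha_i\ge\tau_0/(1+\tau_0)$. In (b), $\beta_i\ge1/\kappa$ and $\alpha_i\ge\omega/\kappa$. In (c), $\beta_i\ge1-1/(4T)$, so the product of $2T$ such factors is at least $1/2$. Also, $1-(1-\alpha_i)^T\ge\alpha_iT/2=\omega/(8\kappa)$.

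For (d), a block of level $n\ge0$ consists of $2^n$ rounds. All agents take an implicit step with $\alpha_i=1$ in its first round and use $\alpha_i=0$ in the others. Let $P_n=(n+1)^22^n$. Stage $J=1,2,\dots$ consists of one block of each level $n$ for which $P_n$ divides $J$. The first $J$ stages last at most $J\sum_n(n+1)^{-2}<2J$ rounds. After each stage, the agents output their estimates from the end of the most recent block of the highest level used so far.

By \eqref{eq:rho}, every block of length at least $T$ has $\rho\ge\omega/(2\kappa)$. Let $n=\lceil\log_2T\rceil$ and $J\ge P_n$. The block selected after stage $J$ has level at least $n$ and lies in a stage numbered at least $J/2$. At least $J/(2P_n)-1$ blocks of level $n$ precede it. Since $V$ never increases, the output satisfies
\[
\Err\le\frac{2\kappa}{\omega}\Big(1-\frac{\omega}{2\kappa}\Big)^{J/(2P_n)}V[0].
\]
As $P_n=O(T\log^2(2T))$, the claim follows. \qed

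\subsection{Proof of Corollary \ref{cor:unknown}}

Use the notation of Appendix \ref{ap:upper} with the times $k_t$. Since $C^*=\R^m$, all estimates are defined, \eqref{eq:min} and \eqref{eq:mean} hold, and $\mathcal S$ is finite. Choose $t_0$ such that $k_{s+1}-k_s\ge5T$ for $s\ge t_0$, and let $t>t_0$. In the estimate \eqref{eq:series}, the terms with $s\ge t_0$ still total at most $R^t/30$. The terms with $s<t_0$ total at most $32^{t_0-t}2^tR^t$. Hence \eqref{eq:sandwich} holds with $\eta=1/24$ for all large $t$. Lemma \ref{le:descent} and the proof of Theorem \ref{th:upper}(i) then bound the tail of the series. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Let $K(z)=\alpha(z-1)/(z-1+\alpha)$. Substitute in \eqref{eq:alg} a mode proportional to $z^k$ along an eigenvector of $W$ with eigenvalue $\zeta$. For $z$ near $1$, such a mode exists when
\[
\zeta=\frac{z}{1+(1-\mu)K(z)}\quad\text{(explicit)},\qquad
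\zeta=z\big(1-(1-\mu)K(z)\big)\quad\text{(implicit)}.
\]
In both cases $\zeta(1)=1$ and $\zeta'(1)=\mu>0$. For $|z|=1$ and $z\ne1$ we have $\operatorname{Re}(1/K)=1/\alpha-1/2\ge1/2$. Thus $\operatorname{Re}K\ge|K|^2/2>0$, which gives $|\zeta(z)|<1$ in both cases.

Near $z=1$, the map $\zeta$ is invertible and $|\zeta|$ increases along outward radii. Hence, for large $N$, the solution near $1$ of $\zeta(z)=e^{2\pi\mathrm i/N}$ has $|z|>1$. Let $P$ be the cyclic shift on $N$ agents, which has this eigenvalue. By continuity, $W=(1-\epsilon)P+\epsilon I$ also has a mode with $|z|>1$ when $\epsilon>0$ is small. Its eigenvector sums to zero, so the mode lies in the stated subspace. \qed

\end{document}
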